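# A SHORT PROOF OF FINITE Δ-MESH CONVERGENCE IN COMPLEMENTARY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibaraki's cutting plane method maximizes a linear function over the points of a Δ-mesh that satisfy linear, convex and complementarity constraints. We give a short, self-contained proof of his theorem that the method stops at a Δ-mesh optimal solution.

We keep his standing assumptions: the initial tableau is lexicographically dual feasible, and the objective and linear slacks take mesh values at mesh points. Beyond these we need only a feasible mesh point, and his condition that a row which stays off the mesh eventually supplies a Δ-cut. Compactness and his other two cut selection conditions are not needed.

The proof rests on one identity: the pivot on a Δ-cut puts its source row exactly on the mesh, whichever column is chosen. In an infinite run every row would therefore return to the mesh infinitely often, and the topmost row that keeps changing would tend to $-\infty$.

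## 1. Introduction

We consider the complementary convex programming problem

$$
(1)\qquad
\begin{aligned}
P:\quad &\text{maximize} && z=a_{00}-\sum_{j=1}^n a_{0j}x_j\\
&\text{subject to} && x_{n+i}=a_{i0}-\sum_{j=1}^n a_{ij}x_j, && i=1,\dots,m_1,\\
&&& x_k\ge 0, && k=1,\dots,r,\\
&&& g_i(x)\le 0, && i=1,\dots,m_2,\\
&&& x_px_q=0, && (x_p,x_q)\in C.
\end{aligned}
$$

Here $x=(x_1,\dots,x_n)$, $r=n+m_1$, the $g_i$ are convex on $R^n$, and $C$ consists of pairs from $x_1,\dots,x_r$. Fix $\Delta>0$ and write $R_\Delta$ for the set of integer multiples of $\Delta$. Let $F(P)$ be the feasible region and $F_\Delta(P)=F(P)\cap R_\Delta^n$. A maximizer of $z$ over $F_\Delta(P)$ is called *Δ-mesh optimal*.

Ibaraki [8] combined Kelley's cuts [9] with two further types, C-cuts and Δ-cuts. His main result, Theorem 5 of [8], says that the resulting method reaches a Δ-mesh optimal solution in finitely many steps, if $F(P)$ is compact, $F_\Delta(P)$ is nonempty, and three cut selection conditions hold. His proof follows Gomory [5], [6]. It fixes the objective row at a mesh value, repeats the argument for each later row, and then shows that the limit is feasible. The validity of the cuts is treated in three separate theorems.

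The most streamlined forms of Gomory's argument known to us are those of He and Lee [7] and Lee and Wiegele [11], for linear problems. They follow all pivots in one sequence and examine the first row that fails to settle. We borrow both devices. Their key step is an alternative, obtained from the signs of the pivot entries: after a cut, either the rows above the source row decrease lexicographically, or the source row falls at least to its integer part ([11], Proposition 10). Other finiteness proofs, such as [3] and [10], concern different cuts or a different algorithm.

For Δ-cuts, this alternative can be replaced by an identity that involves neither the other rows nor the lexicographic order. The identity comes from the same short calculation that validates all three types of cuts (Section 3). Convergence then needs no sign analysis, no induction over rows and no separate feasibility argument (Section 4).

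The ingredients are classical. The cut formula is the disjunctive cut of Owen [12] and Balas [2]. The identity expresses the geometry of Balas's intersection cuts [1], and Ibaraki notes it for the objective row. Our contribution is the shorter proof obtained by building on it for all rows at once.

## 2. Tableaus and Pivot Operations

This section recalls the lexicographic dual simplex method. Put

$$y=(y_0,y_1,\dots,y_r)=(z,\ x_{n+1},\dots,x_{n+m_1},\ x_1,\dots,x_n).$$

We regard these variables, and the slacks of all cuts, as affine functions of $x$. A *tableau* is specified by nonbasic variables $t_1,\dots,t_n$, taken from $y_1,\dots,y_r$ and the cut slacks, that form an affine coordinate system. It reads

$$(2)\qquad y=\alpha_0-\sum_{j=1}^n\alpha_jt_j ,$$

followed by the rows of any cuts being kept. The columns $\alpha_1,\dots,\alpha_n$ are linearly independent because $y$ includes $x$.

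The *point* $\bar x$ of the tableau is given by $t=0$, so row $i$ has the value $y_i(\bar x)=\alpha_{i0}$. The row is *on the mesh* if $\alpha_{i0}\in R_\Delta$. With $\succ$ denoting lexicographic order, the tableau is *lexicographically dual feasible* (LDF) if $\alpha_j\succ0$ for $j=1,\dots,n$. It is *optimal* if, in addition, every row other than $z$ has a nonnegative value.

The standing assumptions of [8] are the following.

**(A1)** All of $y_0,\dots,y_r$ take values in $R_\Delta$ when $x\in R_\Delta^n$.

**(A2)** The initial tableau, in which $t=x$, is LDF.

A *pivot operation* starts from a row $s=\beta_0-\sum_j\beta_jt_j$, other than $z$, with $\beta_0<0$. If no $\beta_j$ is negative, then $s<0$ whenever $t\ge0$, and infeasibility is reported. Otherwise $s$ replaces the variable $t_h$ for which $\beta_h<0$ and $\alpha_h/|\beta_h|$ is lexicographically least. In the old coordinates, the new point is

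$$(3)\qquad t_h=\beta_0/\beta_h>0,\qquad t_j=0\quad(j\ne h).$$

The new columns are $\alpha_h/|\beta_h|$ and $\alpha_j+\beta_j\alpha_h/|\beta_h|$ for $j\neq h$. They are nonzero by independence, and hence lexicographically positive by the choice of $h$. Thus all tableaus are LDF, and (3) gives

$$(4)\qquad \alpha_0^{\rm new}=\alpha_0-(\beta_0/\beta_h)\,\alpha_h\ \prec\ \alpha_0 .$$

In particular, no set of nonbasic variables recurs. So, as long as no cut is added, finitely many pivots lead to an optimal tableau or to a report of infeasibility.

## 3. A Common Form of the Three Cuts

Consider an optimal tableau with point $\bar x$. Let $U$ be a finite nonempty set of affine functions that are positive at $\bar x$, and write each $u\in U$ as

$$u=u(\bar x)\Big(1-\sum_{j=1}^n c_{uj}t_j\Big).$$

For a scale factor $\lambda>0$, define the cut

$$(5)\qquad s=\lambda\Big(-1+\sum_{j=1}^n\gamma_jt_j\Big)\ge0,\qquad \gamma_j=\max_{u\in U}c_{uj}.$$

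Since $s(\bar x)=-\lambda$, this becomes the only negative row, and the next pivot is made on it.

**Theorem 1:** (i) The cut (5) holds at every point at which $t\ge0$ and $u\le0$ for some $u\in U$.

(ii) A pivot on the cut row leads to a point at which $u=0$ for some $u\in U$.

**Proof:** In (i) we have $\sum_j\gamma_jt_j\ge\sum_jc_{uj}t_j\ge1$. In (ii), by (3), the new point has $t_h=1/\gamma_h$ and all other $t_j=0$. Any $u$ with $c_{uh}=\gamma_h$ vanishes there. QED.

The three cuts of [8] are instances of (5).

*K-cut.* If $g_i(\bar x)>0$, take $\lambda=g_i(\bar x)$ and let $U$ consist of the single function

$$u(x)=g_i(\bar x)+\nabla g_i(\bar x)^T(x-\bar x).$$

Any subgradient may serve as $\nabla g_i(\bar x)$. Then $s=-u$, which is (11) of [8].

*C-cut.* If a pair in $C$ occupies rows $p,q$ with $\alpha_{p0},\alpha_{q0}>0$, take $\lambda=1$ and $U=\{y_p,\,y_q,\,1\}$. Then

$$\gamma_j=\max\{\alpha_{pj}/\alpha_{p0},\ \alpha_{qj}/\alpha_{q0},\ 0\},$$

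which gives (15) of [8].

*Δ-cut from row $i$.* If $\alpha_{i0}=\mu+f$ with $\mu\in R_\Delta$ and $0<f<\Delta$, take $\lambda=f$ and $U=\{y_i-\mu,\ \mu+\Delta-y_i\}$. Then

$$\gamma_j=\max\{\alpha_{ij}/f,\ -\alpha_{ij}/(\Delta-f)\},$$

which gives (20)–(21) of [8].

In each case, every point of $F_\Delta(P)$ has $u\le0$ for some $u\in U$. This follows from convexity, complementarity and (A1), respectively. By Theorem 1(i) and induction on the cuts, all cut slacks, and hence all nonbasic variables, are nonnegative on $F_\Delta(P)$. Since $\alpha_{0j}\ge0$ for $j\ge1$, every tableau satisfies

$$(6)\qquad z(x)\le\alpha_{00}\quad\text{for all }x\in F_\Delta(P).$$

For a Δ-cut, Theorem 1(ii) gives the identity on which the proof rests:

$$(7)\qquad \text{after the pivot on a Δ-cut from row } i,\quad \alpha_{i0}\in\{\mu,\ \mu+\Delta\}\subset R_\Delta .$$

## 4. The Method and its Finite Δ-Mesh Convergence

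**Cutting plane method [8]:**

*Step 1:* Pivot from the initial tableau to an optimal tableau.

*Step 2:* If its point lies in $F_\Delta(P)$, stop.

*Step 3:* Otherwise at least one of the three cuts is available. Add one, pivot to a new optimal tableau, and return to Step 2. Cut rows may be deleted on returning.

The method also stops if infeasibility is reported. Of the three selection conditions in [8], we use only the last.

**(c)** If row $i$, $0\le i\le r$, is off the mesh in all optimal tableaus from some stage on, then one of these tableaus receives a Δ-cut from row $i$.

This is the sense in which the proof in [8] uses the condition. Its statement there does not name the source row, and Section 5 shows that the words "from row $i$" cannot be omitted. One way to meet (c) is to inspect rows $0,\dots,r$ cyclically, one per iteration, and to cut from the inspected row whenever it is off the mesh.

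**Theorem 2:** Assume (A1), (A2) and (c), and let $F_\Delta(P)$ be nonempty. Then the method stops after finitely many pivot operations at a Δ-mesh optimal solution of $P$.

**Proof:** Fix $x^*\in F_\Delta(P)$. All nonbasic variables and all possible pivot rows are nonnegative at $x^*$, so infeasibility is never reported. If the method stops in Step 2, its point is Δ-mesh optimal by (6).

Suppose that it never stops. List all its tableaus, including those between optimal ones. By Section 2, infinitely many of them are optimal.

*Each of the rows $0,\dots,r$ is on the mesh infinitely often.* Indeed, a row that stayed off the mesh would supply a Δ-cut by (c), and would then be on the mesh by (7).

By (4), some row changes its value infinitely often. Let $i$ be the topmost such row. Once the rows above it have stopped changing, (4) shows that $\alpha_{i0}$ never increases. It therefore descends through infinitely many distinct mesh values, and tends to $-\infty$. But in every optimal tableau, $\alpha_{i0}\ge0$ if $i\ge1$, and $\alpha_{00}\ge z(x^*)$ by (6). This is a contradiction. QED.

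Theorem 2 contains Theorem 5 of [8], which assumes in addition that $F(P)$ is compact and that K-cuts and C-cuts are selected according to its conditions (a) and (b).

## 5. Example

This section is not needed for Theorem 2. It shows that the theorem would be false if (c) asked only for a Δ-cut from some row, even with all the other hypotheses of [8]. The example and its argument are adapted from Cook, Kannan and Schrijver [4].

Let $\Delta=1$, with no convex or complementarity constraints, and consider

$$
\begin{aligned}
\text{maximize}\quad & z=-x_3\\
\text{subject to}\quad & x_4=2x_3-x_1-x_2,\qquad x_5=x_1+x_3-1,\\
& x_6=x_2+x_3-1,\qquad\ \ x_7=1-x_3,\\
& x_1,\dots,x_7\ge0 .
\end{aligned}
$$

Assumptions (A1) and (A2) hold. The region $F(P)$ is the tetrahedron with apex $(\frac12,\frac12,\frac12)$ over the triangle $T$ with vertices $(0,0,1)$, $(2,0,1)$, $(0,2,1)$. A feasible point with $x_3<1$ has $x_1>0$, $x_2>0$ and $x_1+x_2<2$, so $x_1$ and $x_2$ are not both integers there. We claim that Δ-cuts from the rows of $x_1$ and $x_2$ can be taken forever.

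Let $K$ be the set of feasible points satisfying all cuts generated so far. It is convex, it contains $T$, and $t\ge0$ on it. Suppose that $K$ contains a point with $x_3<1$, as it does initially. Since $z\le\alpha_{00}$ on $K$, the point of the current optimal tableau also has $x_3<1$. Hence a Δ-cut from $x_1$ or $x_2$ is available.

The points $(1,\frac12,1)$ and $(\frac12,1,1)$ are in the relative interior of $T$. So for small $\varepsilon>0$, the set $K$ contains $(1,\frac12,1-\varepsilon)$ and $(\frac12,1,1-\varepsilon)$. By Theorem 1(i), the first survives a Δ-cut from $x_1$, and the second survives a Δ-cut from $x_2$. Thus the new $K$ again contains a point with $x_3<1$, and the claim follows by induction.

## 6. Discussion

The proof shows why conditions (a) and (b) of [8] are unnecessary. The K-cuts and C-cuts enter only through their validity and through (4), and termination is forced by the Δ-cuts. Compactness is unnecessary because the argument uses only lower bounds, which come from the sign constraints and from one feasible mesh point.

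In Theorem 2, condition (c) may also be replaced by Gomory's rule of cutting from the topmost row that is off the mesh, whenever there is one. Choose $i$ as in the proof. Once the rows above it are constant, none of them supplies a Δ-cut, since (7) would change its value. So row $i$ supplies one whenever it is off the mesh in an optimal tableau. It is therefore on the mesh infinitely often, which is all that the last paragraph of the proof needs.

The identity (7) depends on the form (5). We make no claim for cuts strengthened by the integrality of nonbasic variables, such as Gomory's fractional cuts. The behavior of Δ-mesh optimal solutions as $\Delta\to0$ (Theorem 6 of [8]) is a separate question and is not treated here.
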